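# Procrustes Sheaves Are Quadratically Flatter Than Their Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheaf-based representation learning relates latent spaces through isometric maps, each fitted separately by Procrustes analysis. Nothing in this procedure asks the maps to be mutually consistent. We show that they are nevertheless far more consistent than the representations they align. For $N$ agents with unit-norm pilots and total residual $T$, the smallest eigenvalue of the fitted sheaf Laplacian satisfies $\mu_1\le 10RT^2/N$, where $R$ is the resistance diameter of the graph. The variational principle gives only $\mu_1\le T/N$. The new bound holds for all latent dimensions and condition numbers, and it extends to higher eigenvalues. It has a converse for every sheaf: on a fixed graph, the least residual at which a sheaf can be learned is of order $\sqrt{\mu_1}$. The factor $R$ is optimal up to a constant on every unweighted graph with $R\ge2$. For whitened representations of equal dimension, the optimal small-residual factor is instead governed by the Gromov hyperbolicity of the resistance metric. This follows from a result of independent interest: on any metric graph, the best constant in Wente's inequality equals that hyperbolicity up to universal factors.

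## 1 Introduction

Agents that train their own encoders obtain latent spaces with different coordinates and, often, different dimensions. D'Acunto et al. (2026) connect such spaces through a *network sheaf*. Every edge of the communication graph carries an isometric embedding, fitted on a shared set of *pilots* by solving a Procrustes problem.

Two of their diagnostics concern different objects. The total variation $T$ measures how much the *representations* disagree after transport. The smallest eigenvalue $\mu_1$ of the sheaf Laplacian depends only on the *maps*, and vanishes exactly when they admit a nonzero global section. Using the representations as test vectors gives $\mu_1\le T/N$. The reported values lie orders of magnitude below this bound, even for agents trained in isolation. On FEMNIST, joint training lowers the test total variation about tenfold and $\mu_1$ more than five-thousandfold.

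This suggests an inverse question: *which sheaves can edge-wise Procrustes fitting produce at a given residual?* The fit minimizes each edge term separately and never sees a cycle. We show that its local optimality conditions still combine into a global constraint.

**Contributions.** *(i)* We prove the dimension-free law $\mu_1\le10RT^2/N$, with a version for higher eigenvalues. *(ii)* We prove a converse for every sheaf, which determines its attainable residuals up to a factor depending only on the graph. *(iii)* We show that heterogeneous dimensions make the resistance diameter $R$ unavoidable. *(iv)* We characterize the networks that satisfy Wente's inequality, and deduce that for whitened, homogeneous agents $R$ is replaced by the hyperbolicity of the resistance metric.

## 2 Related Work

**Spectra of learned sheaves.** Procrustes-fitted connections appear in vector diffusion maps (Singer & Wu, 2012), and Hansen & Ghrist (2019) develop the spectral theory of sheaves. Cheeger inequalities compare the bottom of the spectrum with the best synchronization of a *given* sheaf (Bandeira et al., 2013; Guadagnuolo et al., 2026). They do not use how the maps were obtained, and for arbitrary maps $\mu_1\le T/N$ can be an equality at arbitrarily small $T$. Effective resistance has been used to sparsify connection graphs (Chung et al., 2014). Di Nino et al. (2026) enforce consistency by parameterization. We study the consistency that arises without being enforced.

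**Holonomy of optimal alignments.** The Procrustes optimality condition is Uhlmann's (1986) rule of parallel transport. The closest precedent for our exponent is the isoholonomic inequality (Montgomery, 1990; Sönnerborn, 2024, 2025). It says that a loop of subspaces with holonomy phases $\theta_a\in[0,2\pi)$ has squared length at least $\sum_a\theta_a(2\pi-\theta_a)$. These results treat one continuous loop of subspaces or of isospectral states. Sevetlidis & Pavlidis (2026) bound a related Procrustes holonomy of neural features to first order in the loop radius. Our bound covers all graphs, unequal dimensions, and arbitrary covariances.

**Wente's inequality.** In the plane, the Jacobian of two finite-energy functions lies in $H^{-1}$ (Wente, 1969; see also Coifman et al., 1993). Bethuel & Ghidaglia (1993) and Topping (1997) obtain domain-independent constants by integrating over level sets of the Green function. We borrow this idea. A level set in a graph is a finite set with no isoperimetric inequality, and we show that hyperbolicity supplies the missing ingredient. We are not aware of an earlier characterization of the networks on which the inequality holds.

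## 3 Framework and Problem Formulation

Let $\mathcal G$ be a connected simple graph with $N\ge2$ nodes and edge weights $\lambda_e>0$, and let $\Lambda=\sum_e\lambda_e$. Matrix norms and inner products are Frobenius unless marked otherwise.

**The sheaf.** Agent $i$ has latent space $\mathbb R^{d_i}$. Each edge $e$ has a head $i$ and a tail $j$, with $d_i\ge d_j$. A sheaf $\mathcal F$ assigns to it a matrix $V_{ij}\in\mathbb R^{d_i\times d_j}$ with orthonormal columns. For a block matrix $X$ whose block $X_i$ has $d_i$ rows, set
$$X_e^+=X_i,\qquad X_e^-=V_{ij}X_j,\qquad \Delta X_e=X_e^+-X_e^-,\qquad \bar X_e=\tfrac12(X_e^++X_e^-).$$
The sheaf Laplacian is defined by $z^\top Lz=\sum_e\lambda_e\|\Delta z_e\|^2$. Its eigenvalues are $\mu_1\le\mu_2\le\cdots$.

**Pilots and fitted maps.** Pilot $k$ has representations $z_i^k$ and probability $p_k$, typically $1/K$. The pilot matrices and the *residual* are
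$$A_i=\big[\sqrt{p_k}\,z_i^k\big]_{k=1}^K,\qquad T=\sum_e\lambda_e\|\Delta A_e\|^2 .$$
Pilots are *normalized* if they have unit norm and mean zero at every agent. The center-and-normalize layer of D'Acunto et al. leaves such pilots unchanged.

The sheaf is *fitted* if each $V_{ij}$ minimizes $\|A_i-VA_j\|$ among matrices with orthonormal columns. The identity then maximizes $\langle O,A_e^+A_e^{-\top}\rangle$ over orthogonal $O$, where $A_e^{-\top}$ means $(A_e^-)^\top$. Hence
$$A_e^+A_e^{-\top}\ \text{is symmetric and positive semidefinite.}\tag{1}$$
If $A_iA_j^\top=V_{ij}B$ with $B$ positive definite, then $V_{ij}$ is the unique fit.

**Resistance.** For a scalar or matrix-valued function $f$ on the nodes, write $\partial f_e=f_i-f_j$, $\bar f_e=\frac12(f_i+f_j)$, and $\mathcal E(f)=\sum_e\lambda_e\|\partial f_e\|^2$. The effective resistance $R(x,y)$ is the best constant in
$$\|f_x-f_y\|^2\le R(x,y)\,\mathcal E(f).\tag{2}$$
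It is a metric, and $R$ denotes its diameter. The Green function grounded at $y$ is the Gromov product
$$(p|q)_y=\tfrac12\big(R(p,y)+R(q,y)-R(p,q)\big)\in[0,R].$$
See Lyons & Peres (2016) for these facts. The *hyperbolicity* $\delta$ (Gromov, 1987) is the least number such that
$$(p|q)_y\ge\min\{(x|p)_y,(x|q)_y\}-\delta\qquad\text{for all }x,y,p,q.\tag{3}$$

**Problem 1.** *Determine the residuals at which a given sheaf can be fitted, and how they depend on the graph.*

## 4 The Quadratic Law

**Theorem 4.1 (Fitted sheaves are nearly flat).** *Let $\mathcal F$ be fitted to arbitrary pilots. Fix an agent $o$ and an index $m\le d_o$. Let $\tau_m=\sum_{a\ge m}\sigma_a(A_o)^2$, with singular values in decreasing order. If $4RT<\tau_m$, then*
$$\mu_m\le\frac{8RT^2}{N\,(\tau_m^2-16R^2T^2)} .$$
*For unit-norm pilots and every value of $T$,*
$$\mu_1\le 10\,RT^2/N .$$

Thus $m$ approximate global sections appear once the residual is small compared with the energy that some agent holds outside its top $m-1$ principal directions. The proof is in App. A. It does not perturb the fitted maps, which are discontinuous at singular cross-covariances. It rests on an exact identity obtained from (1).

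Let $T^\star(\mathcal F)$ be the infimum of $T$ over normalized pilots whose unique fit is $\mathcal F$.

**Theorem 4.2 (Attainable residuals).** *There is a constant $C_{\mathcal G}$, depending only on the weighted graph, such that every sheaf $\mathcal F$ on $\mathcal G$ satisfies*
$$\sqrt{\frac{N}{10R}}\;\sqrt{\mu_1}\ \le\ T^\star(\mathcal F)\ \le\ C_{\mathcal G}\sqrt{\mu_1}.$$
*Every value in $(T^\star(\mathcal F),2\Lambda)$ is the residual of such pilots, and no value above $2\Lambda$ is.*

The proof is in App. B. The theorem says what the diagnostic $\mu_1$ measures. Its square root is, up to constants, the *smallest* residual compatible with the learned maps. It places no upper bound on the actual residual.

**Theorem 4.3 (The resistance diameter is necessary).** *Let all weights equal $1$. Suppose that $R\ge2$, or that $\mathcal G$ is complete with $N\ge3$. Then there is a family of normalized pilots with $T\to0$ whose fitted sheaves satisfy*
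$$\liminf\ N\mu_1/T^2\ \ge\ R/64 .$$
*When $R\ge2$, eight equally weighted pilots and dimensions $d_i\in\{2,4\}$ suffice.*

The construction, given in App. C, places low-dimensional agents at the two ends of a resistance diameter. It works even on trees.

## 5 Whitened Representations and Wente's Inequality

Suppose now that all weights equal $1$, that $d_i=d\ge2$ for all $i$, and that the pilots are *whitened*: $A_iA_i^\top=I_d$. Define
$$\kappa_d(\mathcal G)=\limsup_{T\downarrow0}\frac{N(\mu_1+\dots+\mu_d)}{T^2},$$
where the limit superior runs over all such pilots and their fitted sheaves. Here $\tau_m=d-m+1$, so Theorem 4.1 gives $\kappa_d\le8R\sum_{n\ge1}n^{-2}\le14R$. The true order can be much smaller.

Let $\Gamma$ be a metric graph, that is, a finite connected graph whose edges are intervals of arbitrary positive lengths. Its energy is $\|f'\|^2=\int_\Gamma f'^2$. Define $\delta(\Gamma)$ by (2) and (3), over all points of $\Gamma$. Let $\Pi$ be the projector in $L^2(\Gamma)$ onto the *circulations*, the orthogonal complement of the derivatives of $H^1$ functions. The *Wente constant* $W(\Gamma)$ is the least number such that
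$$\|\Pi(ab')\|^2\le W(\Gamma)\,\|a'\|^2\,\|b'\|^2\qquad\text{for all }a,b\in H^1(\Gamma).$$
In the plane, the analogous left side is the squared $H^{-1}$ norm of the Jacobian of $(a,b)$.

**Theorem 5.1 (Wente's inequality is equivalent to hyperbolicity).** *For every metric graph,*
$$\frac{\delta(\Gamma)}{120\pi}\le W(\Gamma)\le2\pi\,\delta(\Gamma).$$

**Theorem 5.2 (Whitened agents).** *There are universal constants $c,C>0$ such that, for every graph with unit weights and every $d\ge2$,*
$$c\,(1+\delta(\mathcal G))\le1+\kappa_d(\mathcal G)\le C\,(1+\delta(\mathcal G)).$$

The proofs are in Apps. D and E.

**Discussion.** On a long ring, $R$ and $\delta$ both have order $N$, so whitening gains nothing. On a tree, $\delta=0$ while $R$ is the diameter. On the square torus, the standard estimate $R(p,q)=\frac1\pi\log(1+\operatorname{dist}(p,q))+O(1)$ shows that resistance is an ultrametric up to an additive constant. Hence $\delta=O(1)$, while $R$ has order $\log N$. On this topology the whitened constant stays bounded as the network grows, and the heterogeneous constant does not.

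## 6 Limitations

The constants are not optimized. On the complete graph with four agents and unit weights, $10RT^2/N$ improves on $T/N$ only for $T<0.2$. This is below the residuals reported by D'Acunto et al., which are also measured on test data rather than pilots. We therefore identify the worst-case law, and do not claim to reproduce their numbers. Theorem 4.2 uses weighted pilots, and we do not determine the best $C_{\mathcal G}$. Theorem 5.2 concerns the small-residual limit and does not resolve values of $\kappa_d$ below a constant.

## 7 Conclusions and Future Work

Fitting each edge optimally makes the inconsistency of a sheaf quadratic in the misalignment of its data, and every sheaf attains this order for suitable pilots. The topology enters through the diameter of the resistance metric in general, and through its hyperbolicity for whitened, homogeneous agents. A natural next step is the exact tradeoff between $\mu_1$ and $T$ on complete graphs at moderate residual.

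## A Proof of the Quadratic Law

A global section has the same norm at every node, so it vanishes if it vanishes at $o$. Hence there is a unique block matrix $\Phi$ with $\Phi_o=I$ and $(L\Phi)_i=0$ for $i\ne o$. Let $S=\Phi^\top L\Phi=(L\Phi)_o$. Denote its eigenvalues by $s_1\le\dots\le s_{d_o}$, with orthonormal eigenvectors $v_a$.

**Lemma A.1.** *We have $\|\Phi_i\|_{\rm op}\le1$ for all $i$. If $2Rs_m<1$, then $\mu_m\le s_m/(N(1-2Rs_m))$.*

*Proof.* Let $u=\Phi v$ with $\|v\|=1$. Apply $\|\alpha\|^2-\|\beta\|^2=2\langle\alpha,\alpha-\beta\rangle-\|\alpha-\beta\|^2$ on each edge at a node $i\ne o$. Since $(Lu)_i=0$,
$$\sum_{j\sim i}\lambda_{ij}\big(\|u_j\|^2-\|u_i\|^2\big)=\sum_{e\ni i}\lambda_e\|\Delta u_e\|^2=:\rho_i .$$
Therefore $1-\|u_i\|^2=\sum_{j\ne o}(i|j)_o\,\rho_j$, which lies in $[0,\,2R\,v^\top Sv]$. This proves the first claim. The second follows from the min–max principle on the span of $\Phi v_1,\dots,\Phi v_m$. ∎

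**Lemma A.2.** *If $\sum_e\lambda_eX_e^\top X_e\preceq I$, then every matrix-valued function $Y$ of compatible size satisfies*
$$\sum_e\lambda_e\|X_e(\bar Y_e-Y_o)\|^2\le R\,\mathcal E(Y).$$

*Proof.* For fixed $e$, apply (2) to $i\mapsto X_eY_i$. By convexity,
$$\|X_e(\bar Y_e-Y_o)\|^2\le R\sum_{e'}\lambda_{e'}\|X_e\,\partial Y_{e'}\|^2 .$$
Multiply by $\lambda_e$ and sum over $e$. ∎

*Proof of Theorem 4.1.* By Lemma A.1 we may assume $s_m>0$. Let $U$ have columns $\Phi v_a/\sqrt{s_a}$ for $a\ge m$. Then
$$\sum_e\lambda_e\,\Delta U_e^\top\Delta U_e=I,\qquad\|U_i\|_{\rm op}^2\le1/s_m .$$
Moreover $J=U_oU_o^\top S$ is the orthogonal projector onto the span of $\{v_a\}_{a\ge m}$. Ky Fan's principle gives $\|JA_o\|^2\ge\tau_m$.

**(i) Local identities.** Put $Y_i=U_i^\top A_i$. On an edge, whose index we omit, put
$$P=\Delta U^\top\bar A,\qquad Q=\bar U^\top\Delta A,\qquad C=\Delta U^\top\Delta A .$$
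Since $V_{ij}$ is an isometry, the values of $Y$ at the two endpoints are $(U^\pm)^\top A^\pm$. Thus
$$\partial Y=P+Q,\qquad\bar Y=\bar U^\top\bar A+\tfrac14C .$$
The symmetry in (1) is equivalent to $\bar A\,\Delta A^\top=\Delta A\,\bar A^\top$. It gives
$$\langle P,Q\rangle=\operatorname{tr}(\Delta U^\top\bar A\,\Delta A^\top\bar U)=\langle C,\bar U^\top\bar A\rangle=\langle C,\bar Y\rangle-\tfrac14\|C\|^2.\tag{4}$$
Since $P\pm\frac12C=\Delta U^\top A^\pm$, the positivity in (1) gives
$$D:=\sum_e\lambda_e\big(\|P\|^2-\tfrac14\|C\|^2\big)=\sum_e\lambda_e\operatorname{tr}\big(\Delta U^\top A^+(A^-)^\top\Delta U\big)\ge0 .$$

**(ii) The global identity.** Let $X_i=A_i(Y_i-2Y_o)^\top$. As $LU$ is supported at $o$,
$$\langle LU,X\rangle=-\langle SU_o,A_oA_o^\top U_o\rangle=-\|JA_o\|^2 .$$
On the other hand, $\Delta X=\Delta A\,(\bar Y-2Y_o)^\top+\bar A\,\partial Y^\top$. By (4),
$$\langle\Delta U,\Delta X\rangle=\langle C,\bar Y-2Y_o\rangle+\langle P,P+Q\rangle=2\langle C,\bar Y-Y_o\rangle+\|P\|^2-\tfrac14\|C\|^2 .$$
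Summing over the edges yields
$$\|JA_o\|^2+D=-2\sum_e\lambda_e\big\langle\Delta A_e,\ \Delta U_e(\bar Y_e-Y_o)\big\rangle.\tag{5}$$

**(iii) The estimate.** By Cauchy–Schwarz and Lemma A.2, (5) implies $(\tau_m+D)^2\le4RT\,\mathcal E(Y)$. Since $Q\pm\frac12C=(U^\pm)^\top\Delta A$, the parallelogram law gives $\|Q\|^2+\frac14\|C\|^2\le\|\Delta A\|^2/s_m$. Hence
$$\mathcal E(Y)\le2\sum_e\lambda_e\big(\|P\|^2+\|Q\|^2\big)\le2D+2T/s_m,$$
and so
$$\tau_m^2+2\tau_mD\le8RTD+8RT^2/s_m .$$
Because $4RT<\tau_m$ and $D\ge0$, we obtain $s_m\le8RT^2/\tau_m^2$. Lemma A.1 now gives the first claim.

For unit-norm pilots, $\tau_1=1$. If $RT\le1/10$, the first claim gives $\mu_1\le8RT^2/(0.84N)\le10RT^2/N$. Otherwise $\mu_1\le\operatorname{tr}(A^\top LA)/\|A\|^2=T/N\le10RT^2/N$. ∎

## B Realizing a Prescribed Sheaf

*Proof of Theorem 4.2.* The lower bound is Theorem 4.1.

**(i) A unit vector field.** Scale a bottom eigenvector $z$ so that $\max_i\|z_i\|=1$. Then $z^\top Lz\le N\mu_1$. Applying (2) to $i\mapsto\|z_i\|$ gives $\|z_i\|\ge1-\sqrt{RN\mu_1}$.

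If $RN\mu_1\le1/4$, set $u_i=z_i/\|z_i\|$. Then $\|\Delta u_e\|^2\le\|\Delta z_e\|^2/(\|z_i\|\|z_j\|)$, so $u^\top Lu\le4N\mu_1$. Otherwise take arbitrary unit vectors $u_i$, for which $u^\top Lu\le4\Lambda\le16\Lambda RN\mu_1$. In both cases $r_e=\Delta u_e$ satisfies
$$h:=\sum_e\|r_e\|\le\Big(\sum_e\lambda_e^{-1}\Big)^{1/2}(u^\top Lu)^{1/2}\le C'_{\mathcal G}\sqrt{\mu_1}.$$

**(ii) Correcting each edge.** For an edge $e=(i,j)$ and unit vectors $v,w$, define a pilot distribution $\mathcal D(e,v,w)$. Agents $i$ and $j$ receive $\xi v$ and $\xi w$, where $\xi$ is a uniform sign. Every other agent receives a fixed unit vector times its own independent sign. This distribution is normalized. Its cross-covariance is $vw^\top$ on $e$ and zero on every other edge.

Mix the following distributions, with probabilities proportional to the stated masses:

- the two pilots $\pm u$, with mass $1/2$ each;
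- $\mathcal D(e,-r_e/\|r_e\|,u_j)$ with mass $\|r_e\|$, for each edge with $r_e\ne0$;
- $\mathcal D(e,V_{ij}w,w)$ with mass $\eta>0$, for each edge and each $w$ in an orthonormal basis of $\mathbb R^{d_j}$.

The cross-covariance on $e$ is a positive multiple of
$$u_iu_j^\top-r_eu_j^\top+\eta V_{ij}=V_{ij}(u_ju_j^\top+\eta I).$$
Thus $\mathcal F$ is the unique fit. Each pilot has residual at most $4\Lambda$, and $\|r_e\|\le2$. Therefore
$$T\le u^\top Lu+4\Lambda h+O(\eta)\le6\Lambda h+O(\eta).$$
Letting $\eta\to0$ proves the upper bound.

**(iii) Larger residuals.** Pilots with independent signs at all agents have zero cross-covariances and residual $2\Lambda$. Mixing them in preserves the fit and moves $T$ linearly towards $2\Lambda$. Finally, (1) gives $\|\Delta A_e\|^2=2-2\operatorname{tr}(A_e^+(A_e^-)^\top)\le2$, so $T\le2\Lambda$. ∎

## C Small-Residual Expansions

From here on, all weights equal $1$. Implied constants in this appendix may depend on the graph and the dimensions. We also write $\Pi$ for the projector onto the circulations of $\mathcal G$, applied entrywise to matrices.

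**Lemma C.1.** *Let $\Delta=\Delta_0+B$ with $\Delta_0$ fixed and $B\to0$. Let $\Pi_0$ project onto $(\operatorname{Im}\Delta_0)^\perp$. The lowest $\dim\ker\Delta_0$ eigenvalues of $\Delta^\top\Delta$ agree, up to $O(\|B\|^3)$, with those of the form $\|\Pi_0Bz\|^2$ on $\ker\Delta_0$.*

*Proof.* This is standard second-order perturbation theory. The first-order term vanishes on $\ker\Delta_0$. The second-order term is the compression of
$$B^\top B-B^\top\Delta_0(\Delta_0^\top\Delta_0)^\dagger\Delta_0^\top B=B^\top\Pi_0B.\qquad∎$$

**Lemma C.2.** *Let $A_i=\big((I_d-H_iH_i^\top)^{1/2},\,H_i\big)$, with $h=\max_i\|H_i\|\to0$. Put $\omega_e=\frac12(H_iH_j^\top-H_jH_i^\top)$. Then the fit is unique and $T=\mathcal E(H)+O(h^4)$. Up to $O(h^6)$, the numbers $N\mu_1,\dots,N\mu_d$ are the eigenvalues of $\sum_e(\Pi\omega)_e^\top(\Pi\omega)_e$.*

*Proof.* The matrix $A_iA_j^\top$ equals $I+O(h^2)$, and its skew part is $\omega_e+O(h^4)$. Its polar factor is therefore $V_{ij}=I+\omega_e+O(h^4)$. The two blocks of $\Delta A_e$ are $O(h^2)$ and $\partial H_e+O(h^3)$, which gives $T$. Now apply Lemma C.1 with $\Delta_0=\partial$, whose kernel consists of the constants. ∎

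*Proof of Theorem 4.3.*

**(i) Reduction.** It suffices to construct matrices $A_i\in\mathbb R^{d_i\times K}$ with $\|A_i\|=1$ and cross-covariances of full rank. Indeed, take as pilots the matrices $A_iO$, viewed as vectors in $\mathbb R^{d_iK}$, with $O$ a uniform signed permutation matrix. These pilots are normalized, and their cross-covariances are $A_iA_j^\top\otimes I_K/K$. The fit becomes $V_{ij}\otimes I_K$, which leaves $T$ and $\mu_1$ unchanged. For $K=2$ this gives eight pilots and doubles the dimensions.

**(ii) Graphs with $R\ge2$.** Choose $x,y$ with $R(x,y)=R$. Let $g=(x|\cdot)_y$ be the voltage of the unit current from $x$ to $y$. It satisfies
$$0\le g\le R,\qquad\mathcal E(g)=R,\qquad|\partial g_e|\le1,\qquad\langle\partial f,\partial g\rangle=f_x-f_y\ \text{ for all }f.$$
Set $a=g/R$, $b=a(1-a)$, and $Z=\{i:b_i=0\}$, which contains $x$ and $y$. With $r_i=(1-\varepsilon^2b_i^2)^{1/2}$, define
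$$A_i=\begin{pmatrix}r_i\cos\varepsilon a_i&r_i\sin\varepsilon a_i\\0&\varepsilon b_i\end{pmatrix},$$
deleting the second row when $i\in Z$.

Let $M=A_iA_j^\top$, with $\varepsilon>0$ small. If $i,j\notin Z$, then $\det M>0$, and the fit is the rotation whose angle has tangent $(M_{21}-M_{12})/\operatorname{tr}M$. If only $j$ lies in $Z$, the fit is the unit vector $M/\|M\|$. In both cases the angle is $\varepsilon^2\omega_e+O(\varepsilon^4)$, where
$$\omega_e=b_ia_j-a_ib_j=-\tfrac13\big(\partial(a^3)_e-(\partial a_e)^3\big).$$
If $i,j\in Z$, the fit is $1$. On such an edge $\partial g_e=\omega_e=0$, because $|\partial g_e|<R$.

Let $\Delta_0$ be the limit of $\Delta$ as $\varepsilon\to0$. Its kernel is spanned by the field equal to the first coordinate vector at every node. The second coordinates of its image are the gradients of functions that vanish on $Z$, and all of these are orthogonal to $\partial g$. Lemma C.1 gives
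$$N\mu_1\ge\varepsilon^4\,\langle\omega,\partial g\rangle^2/R-O(\varepsilon^6).$$
Moreover,
$$-\langle\omega,\partial g\rangle=\tfrac13\Big(1-R^{-3}\sum_e(\partial g_e)^4\Big)\ge\tfrac13(1-R^{-2})\ge\tfrac14 .$$
Since $|\partial b|\le|\partial a|$, we also have
$$T=\varepsilon^2\big(\mathcal E(a)+\mathcal E(b)\big)+O(\varepsilon^4)\le2\varepsilon^2/R+O(\varepsilon^4).$$
Hence $\liminf N\mu_1/T^2\ge R/64$.

**(iii) Complete graphs.** Let $h_i\in\mathbb R^{N-1}$ be the vertices of a regular simplex, with $\sum_ih_i=0$ and $\sum_ih_ih_i^\top=I$. Apply Lemma C.2 with $H_i=\varepsilon h_i$. Since $\sum_jh_j=0$, the form $\omega$ is a circulation. Expanding gives $\sum_e\omega_e^\top\omega_e=\frac14\varepsilon^4(N-2)I$. After dividing each $A_i$ by $\sqrt{N-1}$, we have $\|A_i\|=1$ and $T=N\varepsilon^2+O(\varepsilon^4)$. Therefore $N\mu_1/T^2\to(N-2)/(4N^2)$. This is at least $R/24$, because $R=2/N$. ∎

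## D Wente's Inequality on Metric Graphs

In this appendix $\|\cdot\|$ is the norm of $L^2(\Gamma)$, functions lie in $H^1(\Gamma)$, and $\mathcal E(f,h)=\int f'h'$. We write $W=W(\Gamma)$, $\delta=\delta(\Gamma)$, and $s\wedge t=\min\{s,t\}$.

### D.1 Lateral functions

Fix $x\ne y$ and let $g=(x|\cdot)_y$. This function is piecewise linear, and $\mathcal E(f,g)=f(x)-f(y)$. For all but finitely many $t$ in its range, let $\nu_t$ put mass $|g'(p)|$ at each point $p$ with $g(p)=t$. Integration by parts on $\{g<t\}$ and a change of variables give
$$\nu_t(f)=f(y)+\mathcal E(f,g\wedge t),\qquad\int fg'^2=\int_0^{g(x)}\nu_t(f)\,dt.\tag{6}$$
In particular, each $\nu_t$ is a probability measure.

Call $f$ *lateral* if $\nu_t(f)=0$ for almost every $t$. By (6), this means that $f(y)=0$ and that $f$ is $\mathcal E$-orthogonal to all functions of $g$. Consequently:

- lateral functions vanish at both $x$ and $y$;
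- every $f$ splits orthogonally as $\beta\circ g+f^\perp$, with $f^\perp$ lateral;
- multiplying by a Lipschitz function of $g$ preserves laterality.

Let $\ell_g$ be the best constant in
$$\|fg'\|\le\ell_g\|f'\|\qquad(f\text{ lateral}),\tag{7}$$
and let $\ell=\sup_{x\ne y}\ell_g$. By (2), $\ell$ is at most the resistance diameter of $\Gamma$. Theorem 5.1 follows from four inequalities, proved below:
$$\ell\le4\pi\delta,\qquad W\le\ell/2,\qquad\ell\le4\pi W,\qquad\delta\le30\ell .$$

A *slab* is a set $\{g\in I\}$, where $I$ is an interval of length $\pi\ell_g$. The next lemma is the IMS localization argument from the theory of Schrödinger operators.

**Lemma D.1.** *Suppose $\ell_g>0$, and $\|fg'\|^2\le B\|f'\|^2$ for every lateral $f$ supported in a slab. Then $\ell_g^2\le2B$.*

*Proof.* Let $\chi(t)$ be a multiple of $\cos(t/\ell_g)$ on $|t|\le\pi\ell_g/2$ and zero elsewhere, with $\int\chi^2=1$. Then $\int\chi\chi'=0$ and $\int\chi'^2=\ell_g^{-2}$. For lateral $f$, put $f_s=\chi(g-s)f$. Integrating over $s\in\mathbb R$,
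$$\|fg'\|^2=\int\|f_sg'\|^2ds\le B\int\|f_s'\|^2ds=B\big(\|f'\|^2+\ell_g^{-2}\|fg'\|^2\big)\le2B\|f'\|^2.\qquad∎$$

### D.2 Hyperbolicity implies Wente's inequality

**Lemma D.2.** $\ell\le4\pi\delta$.

*Proof.* Assume $\ell_g>0$. Let $g_p=(p|\cdot)_y$ and
$$k(p,q)=(p|q)_y-g(p)\wedge g(q).$$
By (6), $\nu_t(g_p)=g(p)\wedge t$, so $k(p,\cdot)=g_p^\perp$. Thus $f(p)=\mathcal E(f,k(p,\cdot))$ for every lateral $f$. In other words, $k$ is the reproducing kernel of the lateral functions.

Condition (3) says exactly that $k\ge-\delta$. Since $\nu_t(k(p,\cdot))=0$, it follows that $\nu_t(|k(p,\cdot)|)\le2\delta$.

Let $J$ be the restriction map from the lateral functions to $L^2$ of a slab, with the measure $g'^2$. The operator $JJ^*$ has the symmetric kernel $k$. By (6) and the Schur test, $\|J\|^2\le2\delta\cdot\pi\ell_g$. Lemma D.1 gives $\ell_g^2\le4\pi\delta\ell_g$. ∎

**Lemma D.3.** $W\le\ell/2$.

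*Proof.* Let $c$ be a circulation with $\|c\|=1$, and let $\|b'\|=1$. Since $\int cb'=0$, there is a function $u$ with $\mathcal E(u,a)=\int cab'$ for all $a$. Take any $x\ne y$, with voltage $g$. Both $(gb)'$ and $(\beta\circ g)g'$ are derivatives, so
$$u(x)-u(y)=\int cgb'=-\int cbg'=-\int cb^\perp g'\le\ell .$$
After adding a constant, $|u|\le\ell/2$. Then $\|u'\|^2=\int cub'\le\ell/2$. Hence $(\int cab')^2\le\frac\ell2\|a'\|^2$ for all $a$. ∎

### D.3 Wente's inequality implies hyperbolicity

**Lemma D.4.** $\ell\le4\pi W$.

*Proof.* Assume $\ell_g>0$, and let $f,h$ be lateral. Apply (7) to the real and imaginary parts of $e^{\mathrm ig/\ell_g}(f+\mathrm ih)$ and add. The terms containing $(f^2+h^2)g'^2$ cancel, leaving
$$0\le\|f'\|^2+\|h'\|^2+\frac2{\ell_g}\int(fh'-hf')g' .$$
Since $\int(fh)'g'=0$, the last integral equals $2\int fg'h'$. Replacing $h$ by its real multiples gives
$$\Big|\int fg'h'\Big|\le\tfrac12\ell_g\|f'\|\|h'\| .$$
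By (6), this integral vanishes when $h$ is a function of $g$. The bound therefore holds for all $h$, which means that $\|(I-\Pi)(fg')\|\le\frac12\ell_g\|f'\|$.

Now let $f$ be supported in a slab $\{g\in I\}$, and let $\tilde g$ be $g$ clipped to $I$. Then $fg'=f\tilde g'$ and $\|\tilde g'\|^2\le\pi\ell_g$. Hence $\|\Pi(fg')\|^2\le\pi W\ell_g\|f'\|^2$. Lemma D.1 applies with $B=\ell_g^2/4+\pi W\ell_g$, and gives $\ell_g\le4\pi W$. ∎

In the last two lemmas, $\ell$ may be replaced by any larger number, so we assume $\ell>0$.

Given distinct points $x_1,x_2,x_3$, let $v_{ij}$ be the voltage of the unit current from $x_i$ to $x_j$, shifted to vanish at the third point. Explicitly,
$$v_{13}=(x_1|\cdot)_{x_3}-(x_1|x_2)_{x_3},\qquad v_{23}=(x_2|\cdot)_{x_3}-(x_1|x_2)_{x_3},\qquad v_{12}=v_{13}-v_{23},$$
and $v_{ji}=-v_{ij}$. Call the six pairs $(a,b)=(v_{ik},v_{jk})$, with $\{i,j,k\}=\{1,2,3\}$, *admissible*. If $(a,b)$ is admissible, so are $(b,a)$ and $(-b,a-b)$.

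**Lemma D.5.** *Every admissible pair satisfies $\int_{a>0}b^2a'^2\le(12\ell)^3$.*

*Proof.* Let $M$ be the largest of the six integrals, and fix $(a,b)=(v_{ik},v_{jk})$.

**(i) Decay away from the center.** We have $a(x_j)=0$ and $a(x_k)=b(x_k)\le0$. By (6), the mean of $b$ on a level $\{a=s\}$ with $s>0$ is
$$b(x_k)+\mathcal E(b,a\wedge s)=b(x_k)+0-a(x_k)=0 .$$
Let $\chi=(a_+)^n$ with $n\in\{1,2\}$. Then $\chi b$ is lateral for the voltage $a$. Also $\mathcal E(b,\chi^2b)=0$, because $\chi$ vanishes at $x_j$ and $x_k$. Hence $\|(\chi b)'\|=\|b\chi'\|$. It follows that
$$\|\chi ba'\|\le\ell\|b\chi'\|,\qquad\|\chi b'\|\le2\|b\chi'\| .$$
Use the first inequality with $n=1$ and the second with $n=2$:
$$\int_{a>0}a^2b^2a'^2\le\ell^2M,\qquad\int_{a>0}a^4b'^2\le16\int_{a>0}a^2b^2a'^2\le16\ell^2M .$$
With $r=10\ell$, every admissible pair therefore satisfies
$$\int_{a>r}b^2a'^2\le\frac M{100},\qquad\int_{a>r}a^2b'^2\le\frac{16M}{100}.\tag{8}$$

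**(ii) Closing the estimate.** We cover $\{a>0\}$ by four sets and bound the integral of $b^2a'^2$ on each.

- On $\{0<a\le r,\ |b|\le r\}$ it is at most $r^3$, by (6).
- On $\{a>r\}$ it is at most $M/100$, by (8).
- On $\{b>r\}$ it is at most $16M/100$, by (8) for the pair $(b,a)$.
- On $\{a>0,\ b<-r\}$, use $(\alpha,\beta)=(-b,a-b)$. There $\beta>\alpha>r$, so $|ba'|\le|\alpha\beta'|+|\beta\alpha'|$. By (8) and the triangle inequality, the integral is at most $25M/100$.

Thus $M\le1000\ell^3+0.42M$, which gives $M\le(12\ell)^3$. ∎

**Lemma D.6.** $\delta\le30\ell$.

*Proof.* Take $x,y,p,q$. We may assume they are distinct, since otherwise (3) holds with $\delta=0$. Let $g,g_p,g_q$ be the voltages grounded at $y$, as above, and put $t=g(p)\wedge g(q)$. If $t\le12\ell$, then $(p|q)_y\ge0\ge t-30\ell$. So assume $t>12\ell$.

Define $F_p(s)=\nu_s(|g_p-s|)$, and likewise $F_q$. The pair $(g(p)-g,\ g_p-g)$ is admissible for the points $y,p,x$. By Jensen's inequality, (6), and Lemma D.5,
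$$\int_0^tF_p(s)^2\,ds\le(12\ell)^3,\tag{9}$$
and the same holds for $F_q$.

For almost every $s\in(0,t)$, the functions $g\wedge s$, $g_p\wedge s$, and $g_q\wedge s$ all have energy $s$. Also $\nu_s(g_p)=s$. Hence
$$\|(g_p\wedge s-g\wedge s)'\|^2=2s-2\nu_s(g_p\wedge s)=F_p(s),$$
and similarly for $q$.

By (6) for the voltage $g_q$, the map $f\mapsto\mathcal E(f,g_q\wedge s)$ is monotone on functions that vanish at $y$. Therefore
$$\begin{aligned}(p|q)_y&\ge(g_q\wedge s)(p)=\mathcal E(g_p,g_q\wedge s)\ge\mathcal E(g_p\wedge s,g_q\wedge s)\\&=s-\tfrac12\|(g_p\wedge s-g_q\wedge s)'\|^2\ge s-F_p(s)-F_q(s).\end{aligned}$$
Average over $s\in[t-12\ell,t]$. By (9), each of $F_p$ and $F_q$ has average at most $12\ell$. Thus $(p|q)_y\ge t-6\ell-24\ell$. ∎

Lemmas D.2, D.3, D.4, and D.6 prove Theorem 5.1.

## E From Wente's Inequality to Whitened Sheaves

*Proof of Theorem 5.2.* Let $W(\mathcal G)$ be the best constant in the discrete inequality
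$$\|\Pi(\bar a\,\partial b)\|^2\le W(\mathcal G)\,\mathcal E(a)\,\mathcal E(b).$$

**(i) We show that $W(\mathcal G)/2\le\kappa_d\le W(\mathcal G)$.** Orthogonal changes of basis in the latent spaces and in $\mathbb R^K$ preserve $T$ and the spectrum. We may therefore assume that $K\le Nd$, that $A_o=(I,0)$, and that the first block of every $A_i$ is positive semidefinite. The matrices then have the form in Lemma C.2. Composing fitted maps along paths to $o$ shows that $h=O(\sqrt T)$. Hence
$$N(\mu_1+\dots+\mu_d)=\|\Pi\omega\|^2+O(T^3),\qquad T=\mathcal E(H)+O(T^2).$$

For scalar functions,
$$\tfrac12(a_ib_j-a_jb_i)=\tfrac12\partial(ab)_e-\bar a_e\,\partial b_e,$$
and $\Pi$ annihilates the first term. Let $\mathcal E_\alpha$ be the energy of row $\alpha$ of $H$. Summing over columns and using Cauchy–Schwarz gives $\|\Pi\omega_{\alpha\beta}\|^2\le W(\mathcal G)\,\mathcal E_\alpha\mathcal E_\beta$. Thus $\|\Pi\omega\|^2\le W(\mathcal G)\,\mathcal E(H)^2$, which is the upper bound.

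For the lower bound, take an extremal pair with $\mathcal E(a)=\mathcal E(b)=1$, and set $H_i=\varepsilon(a_i,b_i,0,\dots,0)^\top$. Then $\|\Pi\omega\|^2=2W(\mathcal G)\varepsilon^4$ and $\mathcal E(H)=2\varepsilon^2$.

**(ii) Comparison with the metric graph.** Let $\Gamma$ be $\mathcal G$ with edges of length $1$. The two have the same circulations and the same resistances between nodes. Moving points to their nearest nodes changes each Gromov product by at most $3/2$. Hence
$$\delta(\mathcal G)\le\delta(\Gamma)\le\delta(\mathcal G)+3 .$$

Linear interpolation gives $W(\mathcal G)\le W(\Gamma)$. Conversely, restricting a function to the nodes does not increase its energy. On each edge $|a-\bar a_e|\le\frac12\int_e|a'|$, so
$$\Big|\int_eab'-\bar a_e\,\partial b_e\Big|\le\tfrac12\|a'\|_{L^2(e)}\|b'\|_{L^2(e)} .$$
A circulation of norm $1$ has entries of modulus at most $1$. Pairing with it gives $\sqrt{W(\Gamma)}\le\sqrt{W(\mathcal G)}+\frac12$.

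Combining these comparisons with (i) and Theorem 5.1 yields
$$\kappa_d\le2\pi\big(\delta(\mathcal G)+3\big),\qquad\delta(\mathcal G)\le120\pi\big(4\kappa_d+\tfrac12\big).\qquad∎$$
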